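# The cost of near-minimal overshoot in continuous time: sharp rates, and plants with no rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Wenczel and Hill determined the infimum of the overshoot attainable by rational stabilising controllers in a one-degree-of-freedom loop. For a unit step input, we ask what controller order and what peak error are needed to come within $\epsilon$ of this infimum.

No bound in terms of $\epsilon$ holds for all plants, even with constants depending on the plant. Given any rate of growth, there is a plant of order seven for which both costs exceed it for all small $\epsilon$. For the plant $(s-z)/(s^p+(s-2)^p)$, with $p\ge5$ prime and $z$ large, the least controller order is within constant factors of $\epsilon^{-(p-1)/4}$, and the logarithm of the least peak error is within constant factors of $\epsilon^{-(p-3)/4}$.

These rates match a general upper bound, expressed through the filling time of a linear flow on a torus. That bound holds for every plant with no poles or zeros on the imaginary axis whose right-half-plane poles and zeros are simple and include a real one.

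## 1 Introduction

This paper concerns the least overshoot that a rational stabilising controller can achieve in the step response of a lumped continuous-time SISO system. This limit is an infimum, and its value as a design benchmark depends on how hard it is to approach. We measure the difficulty in two ways: by the order of the controller, and by the maximum amplitude of the error that must be accepted in exchange.

Wenczel and Hill [12], extending the discrete-time theory of [7], expressed the limit as the value of a finite-dimensional dual problem. They pass from rational signals to their closure by the Stone–Weierstrass theorem, which gives no rate. They also point out that small overshoot and small amplitude may conflict, to a degree that depends on the poles and zeros of the plant.

One of their structural results shows where to look for difficult plants. Let $\gamma$ be the smallest positive real pole or zero. By [12, Theorem 4.5], poles and zeros with real part less than $\gamma$ have no effect on the limit. We study those lying on the boundary line $\operatorname{Re}s=\gamma$. Their frequencies define a linear flow on a torus, and we bound both costs from above by the time this flow takes to become roughly $\sqrt\epsilon$-dense in its closure (Theorem 3.4).

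We then exhibit plants for which a nearly optimal error signal must wait until all the oscillatory modes have nearly prescribed phases, and must then deliver very large, narrow pulses. This gives matching lower bounds for an explicit family (Theorem 4.2), and the same exponents for almost all frequencies in a larger family (Theorem 4.3). It also gives fixed plants for which convergence is arbitrarily slow (Theorem 4.4). Hence the rational approximability in [12] cannot be strengthened to any general rate.

The closest earlier results on controller order known to us address different questions. Meyer and Boyd [10] gave a family of first-order discrete-time plants whose $\ell_1$-optimal controllers have unbounded order; there the plant varies. Taghavian [11] determined the least order for monotonic tracking with two-parameter controllers; there the objective is met exactly, and the locations of the plant poles play no part. Diophantine approximation is known to enter decision problems for exponential polynomials [2], but we know of no earlier use of it to determine the cost of an overshoot specification. The sources of our tools are given where they are used.

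## 2 Mathematical Preliminaries

### 2.1 basic notation

The Laplace transform of a function or measure $f$ on $\mathbb R_+=[0,\infty)$ is $\hat f$. An *exponential sum* is a real function whose transform is strictly proper and rational. Its *order* is the number of poles of the transform, with multiplicity. It is *stable* if these poles have negative real part.

Lebesgue measure is written $|B|$. For $\theta\in\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$, we write $\|\theta\|$ for the Euclidean distance from $\theta$ to $0$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the plant, but not on the controller or on the small parameters $\epsilon,\delta$. We write $A\asymp B$ if $cB\le A\le CB$.

### 2.2 linear flows on a torus

For $y\in\mathbb R^d$, the closure $G$ of $\{ty\mid t\ge0\}$ is a subtorus of $\mathbb T^d$. By Kronecker's theorem, $G=\mathbb T^d$ if the coordinates of $y$ are rationally independent.

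The *filling time* $\tau(\delta)$ is the least $T$ such that every point of $G$ is within $\delta$ of $\{ty\mid 0\le t\le T\}$. It is finite by compactness. By translation, any time interval of length $\tau(\delta)$ has the same property. If $d=0$, put $\tau=0$.

**Lemma 2.1** *Let $d\ge2$ and $a>0$, and suppose that $|k\cdot y|\ge c|k|^{-a}$ for all $k\in\mathbb Z^d\setminus\{0\}$. For all small $\delta$:*

1. *$\tau(\delta)\le C\delta^{-a}$;*
2. *if $a=d-1$ and $\|ty\|\le\delta$, then $|t|\le C\delta$ or $|t|\ge c\delta^{-(d-1)}$.*

The first part is due to Bourgain, Golse and Wennberg [1]; see also [4]. The second is a case of Khintchine's transference principle. Short proofs are included in Appendix B.

### 2.3 concentration of exponential sums

A nonnegative exponential sum of low order cannot put much of its mass on a set that is either late or sparse. The dyadic estimate in the proof below is a form of a known bound for kernels of nuclear Hankel operators; compare [6].

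**Lemma 2.2** *Let $f\ge0$ be a nonzero exponential sum of order at most $n$, with all poles of $\hat f$ in $\operatorname{Re}s\le-1$. Then*
$$\int_0^\infty e^{t/2}f\,dt\le3^n\int_0^\infty f\,dt. \tag{1}$$
*If a measurable set $B\subseteq\mathbb R_+$ satisfies $\int_Bf\ge\frac13\int_0^\infty f$, then for some $T\in(0,16n]$,*
$$|B\cap[0,T]|\ge \frac{T}{96n}.$$

**Proof:** Normalise so that $\int f=1$. If $\lambda_k$ are the poles of $\hat f$, the function
$$\hat f(s)\prod_k\frac{s-\lambda_k}{s+\bar\lambda_k}$$
is analytic in the closed left half-plane, vanishes at infinity, and is bounded by $1$ on the imaginary axis. It is therefore bounded by $1$ at $s=-1/2$. At that point $|s+\bar\lambda_k|\le3|s-\lambda_k|$, since $\operatorname{Re}\lambda_k\le-1$. This proves (1). In particular,
$$\int_{8n}^\infty f\le(3e^{-4})^n<1/12.$$

The operator on $L^2(\mathbb R_+)$ with kernel $f(u+v)$ is self-adjoint, has rank at most $n$, and has norm at most $\int f=1$. Hence
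$$f(u+v)=\sum_k\alpha_k\varphi_k(u)\varphi_k(v),$$
with at most $n$ terms, $|\alpha_k|\le1$, and continuous real orthonormal $\varphi_k$. For $t\in[T,2T]$, put $v=t-u$ and integrate over $u\in[T/4,T/2]$. The Cauchy–Schwarz inequality gives
$$\frac T4 f(t)\le\sum_k\int_{T/4}^{2T}\varphi_k^2 .$$
As $T$ runs through the integer powers of $2$, the intervals $[T/4,2T]$ cover almost every point three times. Thus
$$\sum_{i\in\mathbb Z}2^i\max_{[2^i,2^{i+1}]}f\le12n .$$
If the second assertion failed, we would have
$$\int_{B\cap[0,8n]}f\le\sum_{2^i\le8n}\frac{2^{i+1}}{96n}\max_{[2^i,2^{i+1}]}f\le\frac14 ,$$
and so $\int_Bf<1/4+1/12=1/3$. $\square$

## 3 Problem Formulation

### 3.1 feasible set

Throughout, the plant $P\ne0$ is real, rational and proper, with order $\deg P$ and relative degree $r$. It has no poles or zeros on the imaginary axis. Its right-half-plane poles and zeros are simple; we call them *nodes* and denote their set by $\Sigma$. We assume that at least one node is real, and write $\gamma$ for the smallest real node. Put
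$$b(s)=\begin{cases}1/s&\text{if the node $s$ is a zero of $P$,}\\ 0&\text{if it is a pole.}\end{cases}$$

The reference input is the unit step. A controller $\mathcal C$ produces the error $\hat e=S/s$, where $S=1/(1+P\mathcal C)$. We call $\mathcal C$ *admissible* if it is real, rational, proper and internally stabilising, and $e(t)\to0$ as $t\to\infty$. Such controllers exist, since $P(0)\ne0$. The following is the usual interpolation description [12, Lemma 3.1], with orders recorded.

**Lemma 3.1** *An admissible controller of order $N$ produces a stable exponential sum $e$ of order at most $N+\deg P$, and $\hat e=b$ on $\Sigma$.*

*Conversely, let $e$ be a stable exponential sum of order $n$, with $\hat e=b$ on $\Sigma$ and $1-e(t)=O(t^{r+1})$ at $t=0$. Then $e$ is produced by an admissible controller of order at most $n+\deg P$.*

**Proof:** Internal stability forces $S=1$ at right-half-plane zeros and $S=0$ at right-half-plane poles. Decay of $e$ forces $S(0)=0$. This gives the first part.

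For the converse, put $S=s\hat e$, so that $1-S=O(s^{-r-1})$ at infinity. Then $\mathcal C=(1-S)/(PS)$ is strictly proper and has order at most $n+\deg P$. The interpolation conditions make $S$, $PS$ and $(1-S)/P$ stable. $\square$

### 3.2 two measures of cost

As in [12], the overshoot is $f_{os}(e)=\sup_t\max(-e(t),0)$, and $\mathrm{OS}_{\rm opt}$ is its infimum over admissible controllers. Among the admissible controllers with
$$f_{os}(e)\le \mathrm{OS}_{\rm opt}+\epsilon ,$$
let $N(\epsilon)$ be the least order, and let $\mathrm{MA}(\epsilon)$ be the infimum of $\|e\|_\infty$. The definition of $\mathrm{MA}(\epsilon)$ places no restriction on order, and that of $N(\epsilon)$ places none on amplitude.

### 3.3 a relaxed problem and a general upper bound

Write the nodes on the line $\operatorname{Re}s=\gamma$ as $\gamma$ and $\gamma\pm iy_j$, with $y_j>0$ for $1\le j\le d$. Let $G$ and $\tau$ be the orbit closure and filling time of $y=(y_1,\dots,y_d)$. For the nodes with $\operatorname{Re}s\ge\gamma$, define functions on $G$ by
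$$\chi_\gamma=1,\qquad \chi_{\gamma\pm iy_j}(\theta)=e^{\mp i\theta_j},\qquad \chi_s=0\quad\text{if }\operatorname{Re}s>\gamma .$$

A *relaxed solution at level* $L\ge0$ is a pair of finite positive measures, $\mu$ on $\mathbb R_+$ and $\rho$ on $G$, such that
$$b(s)+\frac Ls=\int e^{-(s-\gamma)t}\,d\mu(t)+\int_G\chi_s\,d\rho\qquad(s\in\Sigma,\ \operatorname{Re}s\ge\gamma). \tag{2}$$
Here $\mu$ stands for $e^{-\gamma t}(e(t)+L)\,dt$, and $\rho$ records the phases of any mass that has escaped to $t=\infty$.

**Lemma 3.2** *There is a relaxed solution at level $\mathrm{OS}_{\rm opt}$.*

**Proof:** Take admissible errors $e_k$ with $L_k=f_{os}(e_k)\to \mathrm{OS}_{\rm opt}$. The positive measures $e^{-\gamma t}(e_k+L_k)\,dt$ have bounded masses $b(\gamma)+L_k/\gamma$. Push them forward to the compact space $[0,\infty]\times G$ by $t\mapsto(t,ty)$, and take a weak$^*$ limit point.

The limit is carried by the union of this curve and $\{\infty\}\times G$. Its two parts define $\mu$ and $\rho$. To obtain (2), test against the continuous function $e^{-(s-\gamma)t}$ when $\operatorname{Re}s>\gamma$, and against $\chi_s$ when $\operatorname{Re}s=\gamma$. $\square$

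The quantitative converse is proved in Appendix A.

**Proposition 3.3** *Suppose that there is a relaxed solution at level $L$. For small $\delta$, put $H=\tau(\delta)+\log(1/\delta)$. Then some admissible controller of order at most $CH(\delta^{-1}+\log H)$ achieves*
$$f_{os}(e)\le L+C\delta^2,\qquad \|e\|_\infty\le e^{CH}.$$

Combining these two results and taking $\delta=c\sqrt\epsilon$ gives the upper bound.

**Theorem 3.4** *For every plant as in Section 3.1 there are $c,C>0$ such that, for all small $\epsilon$,*
$$N(\epsilon)\le CH(\epsilon^{-1/2}+\log H),\qquad \mathrm{MA}(\epsilon)\le e^{CH},$$
*where $H=\tau(c\sqrt\epsilon)+\log(1/\epsilon)$. One controller meets both bounds.*

**Corollary 3.5** *If $d\le1$, then $N(\epsilon)\le C\epsilon^{-1/2}\log(1/\epsilon)$ and $\mathrm{MA}(\epsilon)\le\epsilon^{-C}$ for all small $\epsilon$. If $d=2$, then $N(\epsilon)\le C/\epsilon$ and $\mathrm{MA}(\epsilon)\le e^{C/\sqrt\epsilon}$ along a sequence $\epsilon\to0$.*

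**Proof:** If $d\le1$, or if $d=2$ and $y_2/y_1$ is rational, then $\tau$ is bounded. Otherwise there are infinitely many reduced fractions $l/m$ with $|y_2/y_1-l/m|<m^{-2}$. Fix $\phi\in[0,2\pi)$ and consider the times $(\phi+2\pi j)/y_1$, $0\le j<m$. The first phase equals $\phi$ at all of them. The second phases are within $2\pi/m$ of $m$ equally spaced points. Hence $\tau(3\pi/m)\le2\pi m/y_1$. $\square$

## 4 Lower Bounds

Our examples have one real zero, and all their poles lie on one vertical line:
$$P_{y,z}(s)=\frac{s-z}{(s-1)\prod_{j=1}^d\big((s-1)^2+y_j^2\big)},\qquad z>2. \tag{3}$$
The $y_j$ are distinct and positive, and $\gamma=1$. Put $\theta_j=2\arctan y_j$, so that
$$\frac1{1+iy_j}=\frac{1+e^{-i\theta_j}}2. \tag{4}$$
Define
$$\Delta(t)=\|ty-\theta\|,\qquad B(\delta)=\{t\ge3\mid\Delta(t)\le\delta\}.$$

### 4.1 Localisation of Nearly Optimal Error Signals

**Proposition 4.1** *Suppose that $y_1,\dots,y_d$ are rationally independent and that*
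$$\Delta(t)\ge ce^{-Ct}\quad\text{for all }t\ge0. \tag{5}$$
*Then there is $z_0\ge2$ such that, for every $z>z_0$, the plant $P_{y,z}$ has*
$$\mathrm{OS}_{\rm opt}=h:=\frac2{z-2}.$$
*Moreover, for each such $z$ there is $K>0$ with the following property. Let $\epsilon$ be small, and let an admissible controller of order $N$ achieve $f_{os}(e)\le h+\epsilon$. Put $B=B(K\sqrt\epsilon)$ and $n=N+2d+2$. Then*
$$\|e\|_\infty\ge\frac h4\exp(\inf B), \tag{6}$$
$$|B\cap[0,T]|\ge\frac T{96n}\quad\text{for some }T\in(0,16n]. \tag{7}$$

**Proof:** We have $(1+h)/z=h/2$ and $G=\mathbb T^d$. Let $\mu$ be a mass $h/2$ at $t=0$, and let $\rho$ be a mass $h/2$ at $\theta$. By (4), these form a relaxed solution at level $h$. Proposition 3.3 gives $\mathrm{OS}_{\rm opt}\le h$.

For the lower bounds we construct a dual element. Put
$$q(t)=\sum_{j=1}^d\big(1-\cos(y_jt-\theta_j)\big)\ge\frac2{\pi^2}\Delta(t)^2 .$$
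By (5), $\log q$ is smooth on $\mathbb R_+$ and is bounded below by an affine function. Hence there is $\lambda\ge1$ with $q(t)\ge q(0)e^{-\lambda t}$ for all $t\ge0$. Take $z_0=\lambda+1$. For $z>z_0$,
$$g(t):=q(t)-q(0)e^{-(z-1)t}\ge q(t)\big(1-e^{-(z-z_0)t}\big)\ge0. \tag{8}$$
Up to normalisation, $-e^{-t}g(t)$ is a feasible element of the overshoot dual of [12].

Let $e$ be an admissible error, let $L\ge f_{os}(e)$, and put $f(t)=e^{-t}(e(t)+L)\ge0$. The interpolation conditions read
$$\int f=L,\qquad \int e^{-iy_jt}f=\frac L2\big(1+e^{-i\theta_j}\big),\qquad \int e^{-(z-1)t}f=\frac{1+L}z. \tag{9}$$
The second gives $\int\cos(y_jt-\theta_j)f=\frac L2(1+\cos\theta_j)$. Therefore $\int qf=\frac L2q(0)$, and
$$\int gf=q(0)\Big(\frac L2-\frac{1+L}z\Big)=q(0)\Big(\frac12-\frac1z\Big)(L-h). \tag{10}$$
The left side is nonnegative, so $L\ge h$. This proves $\mathrm{OS}_{\rm opt}=h$.

Now take $L=h+\epsilon$. By (8), $g(t)\ge ct$ on $[0,3]$ and $g\ge cq$ on $[3,\infty)$. So (10) yields
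$$\int_0^3tf+\int_3^\infty\Delta^2f\le C\epsilon. \tag{11}$$
By (9) and (10),
$$\int_0^\infty\big(1-e^{-(z-1)t}\big)f=L-\frac{1+L}z\ge\frac L2 .$$
By (11), the interval $[0,3]$ contributes at most $C\epsilon$ to this integral. Hence $\int_3^\infty f\ge L/2-C\epsilon$. Again by (11), the integral of $f$ over $[3,\infty)\setminus B(K\sqrt\epsilon)$ is at most $C/K^2$. For $K$ large and $\epsilon$ small, we conclude that
$$\int_Bf\ge L/3 .$$

By Lemma 3.1, $f$ has order at most $n$, and the poles of $\hat f$ lie in $\operatorname{Re}s\le-1$. Thus (7) follows from Lemma 2.2. Finally,
$$L/3\le(\|e\|_\infty+L)\exp(-\inf B).$$
Since $\inf B\ge3$ and $1/3-e^{-3}>1/4$, this gives (6). $\square$

**Remark 4.1** The proof of (6) does not use rationality. It applies to every bounded measurable $e\ge-h-\epsilon$ with $\hat e=b$ on $\Sigma$. Enlarging the signal space to $L^\infty$ therefore does not remove the conflict between overshoot and amplitude.

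### 4.2 Exact Rates for an Explicit Family

**Theorem 4.2** *Let $p=2d+1\ge5$ be prime. For every sufficiently large $z$, the plant*
$$P(s)=\frac{s-z}{s^p+(s-2)^p}$$
*has $\mathrm{OS}_{\rm opt}=2/(z-2)$, and as $\epsilon\to0$,*
$$N(\epsilon)\asymp\epsilon^{-d/2},\qquad \log \mathrm{MA}(\epsilon)\asymp\epsilon^{-(d-1)/2}.$$

**Proof:** The poles are the points where $(2-s)/s$ is a $p$th root of unity. Up to an irrelevant constant gain, $P$ is therefore $P_{y,z}$ with
$$y_j=\tan(\pi j/p),\qquad \theta_j=2\pi j/p\qquad(1\le j\le d).$$

A theorem of Chowla [3] states that, for an odd prime $p$, the numbers $\cot(\pi j/p)$ with $1\le j\le(p-1)/2$ are rationally independent. Doubling $j$ permutes these numbers up to sign. Since $\tan x=\cot x-2\cot2x$, the vector $y$ is obtained from them by an integer matrix congruent to the identity modulo $2$. Such a matrix is invertible, so the $y_j$ are rationally independent.

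With $\zeta=e^{2\pi i/p}$, we have $iy_j=(\zeta^j-1)/(\zeta^j+1)\in\mathbb Q(\zeta)$. Choose a positive integer $M$ such that every $iMy_j$ is an algebraic integer. For $k\in\mathbb Z^d\setminus\{0\}$, the number $\alpha=iM\,k\cdot y$ is a nonzero algebraic integer. Of its images under the $2d$ embeddings of $\mathbb Q(\zeta)$, two have modulus $|\alpha|$ and the others are $O(|k|)$. Their product is a nonzero integer, so
$$|k\cdot y|\ge c|k|^{-(d-1)}.$$
The upper bounds now follow from Lemma 2.1(1) and Theorem 3.4.

Since $p\theta=0$ in $\mathbb T^d$, we have $\|pty\|\le p\Delta(t)$. If $\Delta(t)=0$, rational independence and $d\ge2$ force $t=0$, whereas $\Delta(0)>0$. So $\Delta$ never vanishes. By Lemma 2.1(2), for small $\delta$,
$$\inf B(\delta)\ge c\delta^{-(d-1)}. \tag{12}$$
These two facts imply (5), so Proposition 4.1 applies. Together, (6) and (12) give the lower bound for $\mathrm{MA}(\epsilon)$.

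If $t,t'\in B(\delta)$, then $\|(t-t')y\|\le2\delta$. Hence $|t-t'|$ is either at most $C\delta$ or at least $c\delta^{-(d-1)}$. Let $\ell$ be a sufficiently small constant multiple of $\delta^{-(d-1)}$. Then $B(\delta)$ misses $[0,\ell]$, and it meets every interval of length $\ell$ in measure at most $C\delta$. Consequently
$$|B(\delta)\cap[0,T]|\le C\delta^dT\qquad\text{for all }T>0 .$$
With $\delta=K\sqrt\epsilon$, (7) gives $n\ge c\epsilon^{-d/2}$. $\square$

Already for $p=5$ the least peak error is exponential in $\epsilon^{-1/2}$. By Corollary 3.5, two pairs on the line are the fewest for which it can grow faster than every power of $1/\epsilon$.

**Remark 4.2** The order bound tolerates imperfect alignment of the poles. In Theorem 4.2, move each conjugate pair of poles by at most $\eta\le1/2$. By (1) and Jensen's inequality,
$$\int(e^{\eta t}-1)f\le L(3^{2\eta n}-1).$$
If $\eta n\le\epsilon$, the middle equations in (9), and hence (10), therefore hold up to an error $O(\epsilon)$. The derivation of (11) and (7) is unchanged. Thus overshoot at most $h+\epsilon$ still requires
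$$n\ge\min(c\epsilon^{-d/2},\ \epsilon/\eta).$$

If all the pairs move to the left, Theorem 4.5 and the first-order formula of [12] give $\mathrm{OS}_{\rm opt}=1/(z-1)<h/2$. The pairs then have no effect on the limit. Yet, taking $\epsilon=\eta^{2/(d+2)}$, we see that for small $\eta$ even reaching *twice* the limit requires order at least $c\eta^{-d/(d+2)}$.

### 4.3 Typical Frequencies

The exponents in Theorem 4.2 are the usual ones in the family (3).

**Theorem 4.3** *Let $d\ge2$. For almost every $y\in(0,\infty)^d$, and every $z$ sufficiently large in terms of $y$, the plant $P_{y,z}$ has $\mathrm{OS}_{\rm opt}=2/(z-2)$, and as $\epsilon\to0$,*
$$N(\epsilon)=\epsilon^{-d/2+o(1)},\qquad \log \mathrm{MA}(\epsilon)=\epsilon^{-(d-1)/2+o(1)}.$$

**Proof:** By the Borel–Cantelli lemma, almost every $y$ satisfies the hypothesis of Lemma 2.1 for every $a>d-1$. This gives rational independence and, by Theorem 3.4, the upper bounds.

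Restrict $y$ to a cube $(0,R)^d$, and fix a rational $\kappa\in(0,1)$. For $t\ge3$, the map $v\mapsto vt-2\arctan v$ has derivative in $[t/3,t]$. The set of $v\in(0,R)$ that it sends within $\delta$ of $2\pi\mathbb Z$ therefore has measure at most $C\delta$, uniformly in $t$. By Fubini's theorem,
$$\int_{(0,R)^d}|B(\delta)\cap[0,T]|\,dy\le C\delta^dT .$$
Apply Markov's inequality and Borel–Cantelli to the pairs $\delta=2^{-i}$, $T=2^l$, with $0\le l\le(d+1)i$. Using monotonicity in $\delta$ and $T$, we find that for almost every $y$ and all small $\delta$,
$$|B(\delta)\cap[0,T]|\le C\delta^{d-\kappa}T\qquad(0<T\le\delta^{-d}). \tag{13}$$
If $t\in B(\delta/2)$, then $B(\delta)$ contains $[t,t+\delta/(2|y|)]$. Either $2t>\delta^{-d}$, or (13) applies with $T=2t$. In both cases,
$$t\ge c\delta^{-(d-1-\kappa)}. \tag{14}$$

We next check (5). With $\kappa=1/2$, (14) implies $\Delta(t)\ge ct^{-2}$ for $t\ge3$. A zero of $\Delta$ in $[0,3]$ would require
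$$\frac{2\arctan y_1+2\pi k_1}{y_1}=\frac{2\arctan y_2+2\pi k_2}{y_2}$$
for some integers $k_1,k_2$. The right side is a nonconstant analytic function of $y_2$, so this happens only on a null set. Thus (5) holds almost everywhere.

Apply Proposition 4.1 with $\delta=K\sqrt\epsilon$. By (7) and (13), either $16n>\delta^{-d}$ or $n\ge c\delta^{-(d-\kappa)}$. By (6) and (14), $\log \mathrm{MA}(\epsilon)\ge c\delta^{-(d-1-\kappa)}$. Since $\kappa$ and $R$ are arbitrary, the result follows. $\square$

### 4.4 Arbitrarily Slow Convergence

**Theorem 4.4** *Let $\Phi:(0,1)\to[1,\infty)$ be any nonincreasing function. There is a plant of order seven, of the form (3) with $d=3$, such that*
$$N(\epsilon)\ge\Phi(\epsilon)\quad\text{and}\quad\log \mathrm{MA}(\epsilon)\ge\Phi(\epsilon)$$
*for all sufficiently small $\epsilon$.*

We take $y_1=1$ and let $y_2$ and $y_3$ take turns at being extremely close to a rational number. This device goes back to Khintchine's construction of singular vectors [9]. Galatolo and Peterlongo [5] used a similar one to obtain long hitting times. Here the target $\theta$ also moves with $y$.

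**Proof:** For $v>1$ and $0<T\le\infty$, put
$$D(v,T)=\inf_{0\le t\le T}\big\|(t-\pi/2,\ vt-2\arctan v)\big\| .$$
For finite $T$, this is continuous in $v$.

We claim that $D(v,\infty)>0$ when $v$ is rational. In that case the expression being minimised is periodic in $t$, so it suffices to show that it has no zero. At a zero, $t$ would be a rational multiple of $\pi$, and so would $2\arctan v$. Then $(1+iv)/(1-iv)$ would be a root of unity in $\mathbb Q(i)$, hence one of $\pm1,\pm i$. This is impossible for $v>1$.

Put $T_k=k\,\Phi((k+1)^{-4})$. Enumerate as $\ell_1,\ell_2,\dots$ the lines in the $(y_2,y_3)$-plane that have an equation with integer coefficients. At stage $i$ of the construction we have:

- a bounded open rectangle $R_i\subset(1,\infty)^2$, with one coordinate designated *active*;
- a rational $v_i$ in the corresponding side of $R_i$;
- a positive integer $m_i$ with $D(v_i,\infty)>1/m_i$.

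The first stage is arbitrary. Given stage $i$, choose a rational $v_{i+1}$ in the other side of $R_i$, such that $\ell_i$ is not the line on which the other coordinate equals $v_{i+1}$. Choose $m_{i+1}>m_i$ with $D(v_{i+1},\infty)>1/m_{i+1}$. The finitely many inequalities
$$D(v,T_k)>1/k\qquad(m_i\le k<m_{i+1}) \tag{15}$$
hold at $v=v_i$, and hence nearby. So there is a point of $R_i\setminus\ell_i$ whose active coordinate satisfies (15) and whose other coordinate is $v_{i+1}$.

Let $R_{i+1}$ be an open rectangle about this point, with closure in $R_i\setminus\ell_i$, throughout which the active coordinate satisfies (15). Then exchange the roles of the two coordinates. This completes stage $i+1$.

Let $(y_2,y_3)$ lie in every $R_i$. Then $1,y_2,y_3$ are rationally independent. By (15),
$$\Delta(t)>1/k\qquad(0\le t\le T_k,\ k\ge m_1).$$
Since $T_k\ge k$, this gives $\Delta(t)\ge c/(1+t)$. Thus (5) holds, and we fix $z>z_0$ as in Proposition 4.1.

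For small $\epsilon$, let $k=\lfloor\epsilon^{-1/4}\rfloor$. Then $K\sqrt\epsilon\le1/k$ and $(k+1)^{-4}<\epsilon$, so
$$\inf B(K\sqrt\epsilon)\ge T_k\ge k\,\Phi(\epsilon).$$
Now (7) gives $16(N(\epsilon)+8)\ge k\Phi(\epsilon)$, and (6) gives $\log \mathrm{MA}(\epsilon)\ge k\Phi(\epsilon)-C$. Since $k\to\infty$ as $\epsilon\to0$, the theorem follows. $\square$

**Remark 4.3** Given a positive sequence $a_n$ decreasing to $0$, take $\Phi(\epsilon)=1+\#\{n\mid a_n\ge\epsilon\}$. We obtain a fixed plant for which, for all large $n$, every admissible controller of order at most $n$ has overshoot greater than $\mathrm{OS}_{\rm opt}+a_n$. By Corollary 3.5, Theorem 4.4 fails if the plant is allowed only two conjugate pairs on the line $\operatorname{Re}s=\gamma$.

## 5 Conclusions

The overshoot limit of [12] is approached by rational controllers, but there is no general rate for either the controller order or the peak error, even among plants of order seven. Under the assumptions of Section 3.1, both costs are polynomial in $1/\epsilon$ when at most one conjugate pair of nodes lies on the line $\operatorname{Re}s=\gamma$. With two pairs the peak error can be exponential in $\epsilon^{-1/2}$. With three, both costs can exceed any prescribed rate for all small $\epsilon$. The filling-time bound of Theorem 3.4 is attained by the plants of Theorem 4.2, up to constant factors in the order and in the logarithm of the peak error.

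## 6 Appendix A: Proof of Proposition 3.3

We first construct a nonnegative pulse. Its tails must decay exponentially, because it will be multiplied by exponentially large weights. We use Jackson's kernel together with a product of the kind introduced by Ingham [8]. Put
$$\sigma_0=\min_{s\in\Sigma}\operatorname{Re}s,\qquad \sigma=\max\big(1,\max_{s\in\Sigma}|s|\big).$$

**Lemma 6.1** *Fix $a_0>0$. Let $0<\delta\le1$ and $T\ge2$ satisfy $e^{-\sigma_0T}\le\delta^2$. There is a trigonometric polynomial $W$, of period $2\pi T$ and degree at most $CT(\delta^{-1}+\log T)$, such that $0\le W\le C/\delta$ and*
$$\int_0^\infty e^{-st}W(t-a)\,dt=e^{-sa}\big(1+O(\delta^2)\big)\qquad(s\in\Sigma,\ a_0\le a\le T).$$
*The constants depend only on $\Sigma$ and $a_0$.*

**Proof:** Let
$$F_k(u)=\left(\frac{\sin(ku/2T)}{k\sin(u/2T)}\right)^2 .$$
This is a convex combination of the functions $\cos(lu/T)$ with $|l|<k$. For $|u|\le\pi T$ it satisfies
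$$1-\frac{k^2u^2}{2T^2}\le F_k(u)\le\min\Big(1,\frac{\pi^2T^2}{k^2u^2}\Big).$$
Put $k_0=\lceil T/\delta\rceil$ and $J=\lceil\pi\sigma T\rceil$, and put $k_j=\lceil3\pi\sigma T/j\rceil$ for $1\le j\le J$. Define
$$W=Z^{-1}F_{k_0}^2\prod_{j=1}^JF_{k_j},$$
where $Z$ makes the integral over one period equal to $1$. The degree is at most $2k_0+\sum_{j\ge1}k_j$, which is within the stated bound.

Since $\sum_{j\ge1}k_j^2\le CT^2$, we have $ZW(u)\ge1-Cu^2/\delta^2$. Hence $Z\ge c\delta$. If $1\le j\le\sigma|u|$ and $|u|\le\pi T$, then $F_{k_j}(u)\le1/9<e^{-2}$. Therefore
$$W(u)\le C\delta^{-1}\min(1,\delta^4/u^4)\,e^{-2\sigma|u|}\qquad(|u|\le\pi T),$$
and so
$$\int_{-\pi T}^{\pi T}u^2e^{\sigma|u|}W(u)\,du\le C\delta^2 .$$
As $W$ is even, Taylor's formula gives $\int_{-\pi T}^{\pi T}e^{-su}W\,du=1+O(\delta^2)$. The same estimate shows that $[-\pi T,-a]$ contributes $O(\delta^2)$. The periods beyond $\pi T$ contribute $O(e^{-\sigma_0\pi T})=O(\delta^2)$. Thus $\int_{-a}^\infty e^{-su}W\,du=1+O(\delta^2)$, as required. $\square$

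Now let $(\mu,\rho)$ be a relaxed solution at level $L$. By Carathéodory's theorem, we may replace $\mu|_{[0,1]}$ by a finitely supported positive measure without changing (2). Then $\mu$ is carried by $\{0\}\cup[a_0,\infty)$ for some $a_0\in(0,1]$ independent of $\delta$.

**Step 1: bringing the mass back from infinity.** Let $T_0=C_0\log(1/\delta)$, where $C_0\ge1$ is so large that $|e^{-(s-\gamma)T_0}|\le\delta^2$ at every node with $\operatorname{Re}s>\gamma$. Put $T_1=T_0+\tau(\delta)$.

Remove the part of $\mu$ on $(T_0,\infty)$, and add its image under $t\mapsto ty$ to $\rho$. This changes (2) by $O(\delta^2)$. By Carathéodory's theorem again, we may take the new $\rho$ to be finitely supported.

Let $\theta$ be an atom of $\rho$, and let $V\subseteq\mathbb R^d$ be the tangent space of $G$. For small $\delta$, the points of $G$ within $3\delta$ of $\theta$ have the form $\theta+v$, with $v\in V$ and $|v|\le3\delta$. Consider the nonempty compact set of those $v$ for which $\theta+v=ty$ for some $t\in[T_0,T_1]$.

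Its convex hull contains $0$. Otherwise some unit vector $u\in V$ would satisfy $u\cdot v<0$ throughout the set. But one of these orbit points is within $\delta$ of $\theta+2\delta u$, and it has $u\cdot v\ge\delta$.

We can therefore distribute the mass at $\theta$ over finitely many times in $[T_0,T_1]$, so that the corresponding vectors $v$ have mean zero. For $\operatorname{Re}s=\gamma$, the linear term in the expansion of $\chi_s$ cancels, and (2) changes by $O(\delta^2)$ per unit mass. For $\operatorname{Re}s>\gamma$, the same holds by the choice of $T_0$.

Do this for every atom, add the remaining part of $\mu$, and multiply by $e^{\gamma t}$. The result is a positive measure $\nu$ on $\{0\}\cup[a_0,T_1]$ with $\int e^{-\gamma t}d\nu\le C$ and
$$\hat\nu(s)=b(s)+L/s+O(\delta^2)\qquad(s\in\Sigma,\ \operatorname{Re}s\ge\gamma).$$

**Step 2: preparing for the nodes to the left of the line.** Call a node *slow* if $\operatorname{Re}s<\gamma$. All slow nodes are nonreal. Let $\gamma'<\gamma$ be their largest real part. Choose one from each conjugate pair, and regard $\xi(t)=(e^{-st})_s$ as a vector in a real vector space.

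By [12, Lemma 4.4], a real trigonometric sum with no constant term vanishes identically if it is eventually bounded below by $-Ce^{-ct}$. Applying this to the most slowly decaying terms shows that no nonzero real linear functional is nonnegative at every $\xi(t)$, $t\ge0$. These vectors therefore generate the whole space as a convex cone.

Fix $u_1,\dots,u_M\ge0$ such that $0$ is interior to the convex hull of the $\xi(u_i)$. This hull still contains a fixed ball about $0$ after any sufficiently small perturbation of its generators. Hence every vector is a nonnegative combination of the perturbed generators, with coefficients at most $C$ times its norm. If there are no slow nodes, take $M=0$ and $\gamma'=0$.

**Step 3: replacing masses by pulses.** Put $T_2=C_2T_1$, where $C_2\ge1$ satisfies $(\gamma-\gamma')C_2\ge\gamma+2$ and $\sigma_0C_2\ge2$. Apply Lemma 6.1 with $T=T_2+\sum_iu_i$, noting that $T\asymp H$. Define
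$$x_0(t)=\nu(\{0\})\,\delta^{-2}e^{-t/\delta^2}+\int_{[a_0,T_1]}W(t-a)\,d\nu(a).$$
At nodes with $\operatorname{Re}s\ge\gamma$, we have $\hat x_0(s)=b(s)+L/s+O(\delta^2)$. At slow nodes, $\hat x_0(s)=O(e^{\gamma T_1})$.

Now put
$$x(t)=x_0(t)+\sum_{i=1}^M\beta_iW(t-T_2-u_i).$$
The conditions $\hat x(s)=b(s)+L/s$ at the slow nodes take the form
$$\sum_i\beta_ie^{-su_i}\big(1+O(\delta^2)\big)=e^{sT_2}\big(b(s)+L/s-\hat x_0(s)\big),$$
where the $O(\delta^2)$ terms do not depend on the $\beta_i$. By Step 2, they have a solution with
$$0\le\beta_i\le Ce^{\gamma'T_2+\gamma T_1}.$$
At every other node, the added pulses change the transform by at most
$$Ce^{\gamma T_1-(\gamma-\gamma')T_2}\le Ce^{-2T_1}\le C\delta^2.$$

Thus $0\le x\le e^{CH}$, and $\hat x(s)=b(s)+L/s+O(\delta^2)$ on all of $\Sigma$. All translates of $W$ have the same frequencies, so $x$ is an exponential sum of order at most $CH(\delta^{-1}+\log H)$.

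**Step 4: the conditions at $0$ and $\infty$.** For $R,\eta>0$, put
$$\omega(t)=(1-e^{-Rt})^{r+1},\qquad e_0(t)=1-\omega(t)+\omega(t)\,e^{-\eta t}\big(x(t)-L\big).$$
This is a stable exponential sum whose order is still at most $CH(\delta^{-1}+\log H)$. Since $0\le\omega\le1$, we have $-L\le e_0\le e^{CH}$. Also $1-e_0(t)=O(t^{r+1})$ at $0$. By dominated convergence, for $R$ large enough and $\eta$ small enough,
$$\hat e_0(s)=b(s)+O(\delta^2)\qquad(s\in\Sigma).$$

Finally, the functions $t^je^{-t}$, for $r+1\le j\le r+\#\Sigma$, have transforms $j!/(s+1)^{j+1}$. By the Vandermonde determinant, their real combinations interpolate arbitrary conjugate-symmetric data on $\Sigma$. We add such a combination to $e_0$ to remove the residual exactly. It has supremum norm $O(\delta^2)$ and bounded order, and it preserves the condition at $0$. Lemma 3.1 then supplies the controller. $\square$

## 7 Appendix B: Proof of Lemma 2.1

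(1) Fix a ball of radius $\delta$ in $\mathbb T^d$. By scaling and translating a fixed smooth bump, we obtain a function $\psi\ge0$ of mean $1$, supported in this ball. Its Fourier coefficients satisfy $|\psi_k|\le C(1+\delta|k|)^{-2a-1}$.

For $Q\ge1$, the numbers $k\cdot y$ with $|k|\le Q$ are $cQ^{-a}$-separated and include $0$. Hence
$$\sum_{0<|k|\le Q}|k\cdot y|^{-2}\le CQ^{2a}.$$
Summing over dyadic ranges of $|k|$ gives $\sum_{k\ne0}|\psi_k|\,|k\cdot y|^{-2}\le C\delta^{-2a}$.

The symmetric triangular probability density on $[0,T]$ has Fourier transform of modulus at most $16/(T\omega)^2$ at frequency $\omega$. The average of $\psi(ty)$ against this density therefore differs from $1$ by at most $CT^{-2}\delta^{-2a}$. When $T$ is a large constant multiple of $\delta^{-a}$, the average is positive, and the orbit meets the ball.

(2) Write $ty=2\pi m+v$, with $m\in\mathbb Z^d$ and $|v|\le\delta$. If $m=0$, then $|t|\le\delta/|y|$. Otherwise $|m|\asymp|t|$.

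By the pigeonhole principle there is $k\in\mathbb Z^d\setminus\{0\}$ with $k\cdot m=0$ and $|k|\le C|t|^{1/(d-1)}$. Indeed, the $(Q+1)^d$ integer vectors in $[0,Q]^d$ give at most $dQ|m|+1$ values of $k\cdot m$. For this $k$,
$$c|t|\,|k|^{-(d-1)}\le|t|\,|k\cdot y|=|k\cdot v|\le|k|\delta .$$
Thus $\delta\ge c|t|\,|k|^{-d}\ge c|t|^{-1/(d-1)}$. $\square$
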